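# On the Exact Approximation Ratio of the Edge Contraction Heuristic for the MAX-CUT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The edge contraction heuristic builds a cut in a graph with non-negative edge weights by repeatedly contracting a lightest edge. Kahruman, Kolotoglu, Butenko and Hicks proved that its approximation ratio for MAX-CUT is at least 1/3. This paper shows that the ratio is exactly 2/5, whatever rule is used to break ties. For every number $n\ge2$ of vertices, we also determine the smallest fraction of the total edge weight that the heuristic can cut. For the maximum $k$-cut version, we raise the guarantee from $1-2/(k+1)$ to $1-5/(4k)$. This is the exact ratio when $k$ is a multiple of 5, and it is within $1/(4k^3)$ of the exact ratio for every $k\ge2$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and edge weights $w_{ij}\ge0$, where a missing edge is treated as an edge of weight zero. For disjoint sets $A,B\subseteq V$, write

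$$w(A,B)=\sum_{i\in A,\,j\in B}w_{ij}.$$

The MAX-CUT problem asks for a partition $(S_1,S_2)$ of $V$ that maximizes $w(S_1,S_2)$. In the maximum $k$-cut problem there are $k$ parts, and the objective is the total weight between different parts. MAX-CUT arises in the study of spin glasses and in circuit layout [1]. It is NP-hard [6], which explains the interest in simple heuristics with provable guarantees.

This paper concerns the edge contraction heuristic of Kahruman, Kolotoglu, Butenko and Hicks [5]. Let $W$ be the total edge weight and $W_c$ the weight of the cut that the heuristic returns. The main theorem of [5] states that

$$W_c\ge\frac13\left(1+\frac2{n-1}\right)W. \tag{1}$$

Its authors left open whether the constant 1/3 is tight. We show that it is not, and that the correct constant is 2/5. More precisely, we find the minimum of $W_c/W$ for every $n\ge2$. The formula implies

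$$W_c\ge\frac{2n}{5n-6}\,W, \tag{2}$$

which is strictly stronger than (1) for all $n\ge4$. The constant 2/5 remains best possible when $W$ is replaced by the optimal cut value. By a different argument, we prove that the $k$-cut version cuts at least a fraction $1-5/(4k)$ of the total weight. This is its exact approximation ratio when $k$ is a multiple of 5.

Section 2 reviews earlier work. Section 3 proves the guarantee for MAX-CUT, and Section 4 proves the guarantee for maximum $k$-cut. Section 5 constructs the worst-case instances, and Section 6 concludes.

## 2 Construction algorithms and their approximation ratios

The approximation ratio of an algorithm is the infimum, over inputs with $W>0$, of the weight of its output divided by the optimal value $W^*$. We write $R_k$ for the ratio of the edge contraction heuristic for maximum $k$-cut, with the infimum also taken over all ways of breaking ties. Lemma 6 will show that every fixed tie-breaking rule gives the same value.

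In 1976, Sahni and Gonzalez [7] obtained ratio 1/2 for MAX-CUT by placing the vertices greedily, one at a time. The same rule gives $1-1/k$ for maximum $k$-cut. Goemans and Williamson [3] later obtained expected ratio at least 0.878 for MAX-CUT through semidefinite programming.

Kahruman et al. [5] introduced edge contraction in 2007 as a "worst-out" alternative to such "best-in" greedy rules. They compared each contracted edge with the average edge of the current graph, and deduced that the first $j$ contractions remove weight at most

$$\frac{2jW}{(n-1)(n-j+1)}.$$

Taking $j=n-2$ gives (1). They also proposed stopping at $k$ vertices to obtain a $k$-cut, and taking $j=n-k$ gives $R_k\ge1-2/(k+1)$. Their experiments include instances with $W_c/W$ slightly below 1/2.

Bian, Gronskiy and Buhmann [2] studied the information content of this and other greedy algorithms. Hassin and Leshenko [4] proposed a differencing variant, which contracts a heaviest edge and puts its endpoints on opposite sides. Wu, Wang and Zuo [9] combined the two contraction rules into a signed heuristic with ratio at least 1/2, and Wang, Wu and Zuo [8] placed all these heuristics in a common framework. Both [8] and [9] report 1/3 as the guarantee for the original heuristic, and we know of no later improvement.

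Our results concern the original heuristic, without modification. The averaging argument of [5] treats each step separately. We use the additional fact that an edge at a contracted vertex is a sum of earlier edges, each of which was at least as heavy as the edge selected at that time.

## 3 The edge contraction heuristic

Algorithm 1 states the heuristic of [5] in terms of partitions. MAX-CUT is the case $k=2$.

---

**Algorithm 1: The Edge Contraction Heuristic**

**Input:** A graph with weights $w_{ij}\ge0$ and an integer $k$ with $2\le k\le n$

**Output:** A partition $\mathcal P$ of $V$ into $k$ sets

1. Set $\mathcal P=\{\{v\}:v\in V\}$.
2. While $|\mathcal P|>k$, choose distinct $A,B\in\mathcal P$ minimizing $w(A,B)$ and replace them by $A\cup B$.

---

For the analysis, fix a run and continue it until only one set remains. Let $t_1,\dots,t_{n-1}$ be the weights contracted, in order. A *cluster* is a set that belongs to $\mathcal P$ at some moment. Distinct clusters *coexist* if they belong to $\mathcal P$ at the same moment.

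Singletons are regarded as formed at the start. Every other cluster $X$ is formed from two *children* $X_1,X_2$, and its *height* is $h(X)=w(X_1,X_2)$. Singletons have height zero. Let $I(X)$ be the total weight of the edges inside $X$, so that

$$I(X)=h(X)+I(X_1)+I(X_2).$$

**Lemma 1.** *The contracted weights satisfy $t_1\le\dots\le t_{n-1}$. If $X$ and $Y$ coexist, then*

$$w(X,Y)\ge2\max\{h(X),h(Y)\},\qquad w(X,Y)\ge4\min\{h(X),h(Y)\}.$$

*In particular, both children of a cluster $X$ have height at most $h(X)/2$, and one of them has height at most $h(X)/4$.*

*Proof.* Before step $j$, every current edge has weight at least $t_j$. A contraction only adds weights together, so $t_{j+1}\ge t_j$.

The two inequalities are trivial for singletons, so suppose that $X$ is formed after $Y$. Then $h(X)\ge h(Y)$. Just before $X$ is formed, $X_1,X_2,Y$ are all in $\mathcal P$. Hence $w(X_i,Y)\ge h(X)$ for $i=1,2$, which gives the first inequality.

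The second is trivial if $Y$ is a singleton. Otherwise, just before $Y$ is formed, each of $X$ and $Y$ is a union of at least two members of $\mathcal P$. There are then at least four current edges between them, each of weight at least $h(Y)$.

The last statement follows by applying the two inequalities to $X_1,X_2$. □

To state the exact bound, let $\tau:[2,\infty)\to\mathbb R$ be the piecewise linear function that agrees with $3/x$ at the breakpoints $2,3,4,6,8,12,16,\dots$. Explicitly, for $p=1,2,4,8,\dots$,

$$\tau(x)=\begin{cases}\dfrac{5p-x}{2p^2},&2p\le x\le3p,\\[2mm]\dfrac{7p-x}{4p^2},&3p\le x\le4p.\end{cases}$$

Since $3/x$ is decreasing and convex, so is $\tau$, and $\tau(x)\ge3/x$. Also $\tau(2x)=\tau(x)/2$. Therefore, for $x,y\ge2$,

$$\tau(x)+\tau(y)\ge2\tau\left(\frac{x+y}2\right)=4\tau(x+y). \tag{3}$$

The next lemma is the main step. Its proof divides two clusters into four and groups these into two pairs. Induction is applied within each pair, and the edges between the pairs pay for the remaining terms.

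**Lemma 2.** *If $A$ and $B$ coexist and $r=|A|+|B|\ge3$, then*

$$I(A)+I(B)\le\max\{h(A),h(B)\}+(1-\tau(r))\,w(A,B).$$

*Proof.* We use induction on $r$. Suppose that $A$ is formed after $B$, and let $A_1,A_2$ be its children. The maximum in the statement is then $h(A)$. Put

$$S=I(A_1)+I(A_2)+I(B),\qquad\sigma=1-\tau(r).$$

We must show that $S\le\sigma w(A,B)$. If $r=3$, then $S=\sigma=0$.

Let $r\ge4$. Rename $A_1,A_2,B$ as $X,Y_1,Y_2$, where $X$ is the last of the three to be formed. Then $X$ has children $X_1,X_2$, and $X_1,X_2,Y_1,Y_2$ all belong to $\mathcal P$ just before $X$ is formed. Put $h=h(X)$ and, for $i=1,2$,

$$a_i=w(X_i,Y_i),\qquad b_i=w(X_{3-i},Y_i).$$

By the greedy choice, each of these four numbers is at least $h$. Denote their sum by $T$. Among the three weights between $A_1,A_2,B$, the weight $w(A_1,A_2)$ is smallest. Any two of them therefore sum to at most $w(A_1,B)+w(A_2,B)$, and so

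$$T=w(X,Y_1)+w(X,Y_2)\le w(A,B).$$

It suffices to prove $S\le\sigma T$.

Define

$$r_i=|X_i|+|Y_i|,\qquad J_i=I(X_i)+I(Y_i),\qquad H_i=\max\{h(X_i),h(Y_i)\}.$$

Then $r_1+r_2=r$ and $S=h+J_1+J_2$. Lemma 1 gives $2H_i\le a_i$. It also gives $2h(X_i)\le h\le b_i$ and $2h(Y_i)\le b_i$. Thus

$$2H_i\le\min\{a_i,b_i\}. \tag{4}$$

If $r=4$, then $S=h\le T/4=\sigma T$.

If $r=5$, we may assume $r_1=3$ and $r_2=2$. Then $J_1=H_1$ and $J_2=0$. By (4),

$$S\le h+\frac{a_1+b_1}4\le h+\frac{T-2h}4\le\frac38T=\sigma T.$$

Finally, let $r\ge6$, so that $\sigma\ge1/2$. We claim that

$$J_i\le\left(\frac32-\tau(r_i)\right)h+\sigma(a_i+b_i-2h). \tag{5}$$

For $r_i=2$ this holds because $J_i=0$ and $\tau(2)=3/2$. For $r_i\ge3$, the induction hypothesis and (4) give

$$\begin{aligned}J_i&\le\frac{b_i}2+(1-\tau(r_i))a_i\\&=\left(\frac32-\tau(r_i)\right)h+\frac12(b_i-h)+(1-\tau(r_i))(a_i-h).\end{aligned}$$

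Both $1/2$ and $1-\tau(r_i)$ are at most $\sigma$, so (5) follows. Adding (5) for $i=1,2$ and using (3), we obtain

$$S\le\bigl(4-\tau(r_1)-\tau(r_2)\bigr)h+\sigma(T-4h)\le4\sigma h+\sigma(T-4h)=\sigma T.$$

This completes the induction. □

**Theorem 1.** *On every graph with $n\ge2$ vertices and non-negative weights, every run of the edge contraction heuristic for MAX-CUT satisfies*

$$W_c\ge\frac{2}{5-2\tau(n)}\,W\ge\frac{2n}{5n-6}\,W.$$

*In particular, $W_c>\frac25W^*$ whenever $W>0$.*

*Proof.* For $n=2$ we have $W_c=W$. For $n\ge3$, let $(A,B)$ be the output. By Lemma 1, both heights are at most $W_c/2$. Lemma 2 now gives

$$W=W_c+I(A)+I(B)\le W_c+\frac{W_c}2+(1-\tau(n))W_c=\left(\frac52-\tau(n)\right)W_c.$$

The remaining assertions follow from $\tau(n)\ge3/n$ and $W^*\le W$. □

## 4 The edge contraction heuristic for maximum k-cut

For general $k$ we study how the number of clusters depends on the contracted weight. For $t>0$, let $\mathcal P(t)$ be the partition reached after all contractions of weight at most $t$. Its size is $N(t)=1+|\{j:t_j>t\}|$. Define

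$$F(t)=\int_0^tN(s)\,ds=t+\sum_{j=1}^{n-1}\min\{t_j,t\}=tN(t)+\sum_{X\in\mathcal P(t)}I(X). \tag{6}$$

We will bound $F$ by comparing the scales $t$ and $t/4$. After rescaling the weights, it is enough to make this comparison at $t=1$.

For $X\in\mathcal P(1)$ and $1/4<s<1/2$, let $m_X(s)$ be the number of members of $\mathcal P(2s)$ contained in $X$. Let $q_X(s)$ be the number of clusters $C\subseteq X$ with $s<h(C)\le2s$. We write

$$\langle f\rangle=4\int_{1/4}^{1/2}f(s)\,ds$$

for the average of $f$ over this interval. Square brackets around a condition denote its indicator, and $x_+=\max\{x,0\}$.

Put $a=h(X)\le1$. Let $X_1$ be a child of $X$ of largest height and put $b=h(X_1)$, with $b=0$ if $X$ is a singleton. By Lemma 1, $b\le a/2$, and every cluster inside $X$ other than $X$ and $X_1$ has height at most $1/4$. Consequently

$$m_X(s)=1+[s<a/2],\qquad q_X(s)=[s<b]+[a/2\le s<a]. \tag{7}$$

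In particular, $m_X\in\{1,2\}$ and $q_X\in\{0,1\}$.

**Lemma 3.** *For distinct $X,Y\in\mathcal P(1)$,*

$$w(X,Y)\ge\langle m_Xm_Y+q_Xq_Y\rangle.$$

*Proof.* Denote the right-hand side by $K$. Define $a',b',Y_1$ for $Y$ as $a,b,X_1$ were defined for $X$, and assume $a\ge a'$. We evaluate $K$ from (7) in three cases.

*Case 1: $a\le1/2$.* Here $K=1+(4a'-1)_+=\max\{1,4a'\}$. We have $w(X,Y)\ge1$ by the definition of $\mathcal P(1)$, and $w(X,Y)\ge4a'$ by Lemma 1.

*Case 2: $a'\le1/2<a$.* Put $\mu=\min\{b,a'\}$ and $M=\max\{a,2a'\}\le1$. Since $m_Y=1$ and $q_Y=[s<a']$,

$$K=2a+4(a'-a/2)_++(4\mu-1)_+=2M+(4\mu-1)_+.$$

Just before $X$ is formed, $X_1,X_2,Y$ belong to $\mathcal P$. The greedy choice and Lemma 1 give $w(X_i,Y)\ge M$ for both $i$, and $w(X_1,Y)\ge4\mu$. Hence

$$w(X,Y)\ge M+\max\{M,4\mu\}=2M+(4\mu-M)_+\ge K.$$

*Case 3: $a'>1/2$.* Put $\mu=\min\{b,b'\}$ and $M=\max\{a',2b\}\le1$. Since $b'\le a'/2\le a/2$,

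$$q_Xq_Y=[s\ge a/2]+[a'/2\le s<b]+[s<\mu].$$

The function $m_Xm_Y+[s\ge a/2]$ equals 4 for $s<a'/2$ and 2 elsewhere, so its average is $4a'$. Thus

$$K=4a'+4(b-a'/2)_++(4\mu-1)_+=2a'+2M+(4\mu-1)_+.$$

All four children have height at most $1/2<a'$. They therefore all belong to $\mathcal P$ just before the earlier of $X,Y$ is formed, and so $w(X_i,Y_j)\ge a'$ for all $i,j$. Lemma 1 also gives $w(X_1,Y_j)\ge2b$ for both $j$, and $w(X_1,Y_1)\ge4\mu$. It follows that

$$w(X,Y)\ge2a'+M+\max\{M,4\mu\}\ge K.$$

This covers all cases. □

**Lemma 4.** *If $t>0$ and $F(t)\ge5t/2$, then $F(t)^2\le5tW$.*

*Proof.* Call $t>0$ *bad* if $F(t)\ge5t/2$ and $F(t)^2>5tW$. We show that every bad $t$ satisfies

$$F(t/4)>F(t)/2. \tag{8}$$

This makes $t/4$ bad as well. By iteration, $F(4^{-j}t)\ge2^{-j}F(t)$ for all $j$. For large $j$ this contradicts the bound $F(u)\le nu$, so (8) proves the lemma.

To prove (8), divide all weights by $t$, so that $t=1$. With sums taken over $X\in\mathcal P(1)$, put

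$$m(s)=\sum_Xm_X(s)=N(2s),\qquad q(s)=\sum_Xq_X(s)=N(s)-N(2s),$$

and let

$$x=F(1),\qquad y=\tfrac12\langle3m+q\rangle,\qquad Q=\tfrac12\langle m^2+q^2\rangle.$$

Then

$$F(1)-F(1/4)=\int_{1/4}^{1/2}\bigl(N(s)+2N(2s)\bigr)\,ds=\frac y2,$$

so (8) is equivalent to $y<x$.

Sum Lemma 3 over all unordered pairs in $\mathcal P(1)$. Since $m_X^2=3m_X-2$ and $q_X^2=q_X$, we get

$$W-\sum_XI(X)\ge Q-\frac12\sum_X\langle m_X^2+q_X^2\rangle=Q-y+N(1).$$

By (6), this says $Q\le W+y-x$. The Cauchy–Schwarz inequality gives $y^2\le\frac14\langle(3m+q)^2\rangle\le5Q$. Since $5W<x^2$,

$$y^2\le5W+5(y-x)<x^2+5(y-x).$$

Equivalently, $(y-x)(y+x-5)<0$. As $x\ge5/2$, this is impossible when $y\ge x$. Hence $y<x$. □

**Theorem 2.** *Let $2\le k\le n$. On every graph with non-negative weights, every run of the edge contraction heuristic for maximum $k$-cut returns a cut of weight*

$$W_c\ge\left(1-\frac5{4k}\right)W.$$

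*Proof.* Let $L=W-W_c=t_1+\dots+t_{n-k}$. We may assume $L>0$, so that $t=t_{n-k}$ is positive. By (6) and Lemma 1, $F(t)=L+kt\ge3t$. Lemma 4 therefore gives

$$4ktL\le(L+kt)^2\le5tW,$$

and hence $L\le5W/(4k)$. □

## 5 Worst-case instances

All our examples come from one family. For $0\le q\le m$, let $G(m,q)$ be the complete graph with $q$ *heavy* and $m-q$ *light* vertices. An edge has weight 2 if both its endpoints are heavy, and weight 1 otherwise. The total weight is $\binom m2+\binom q2$.

**Lemma 5.** *There is a run on $G(2m,2q)$ that starts with $m-q$ contractions of weight 1 followed by $q$ contractions of weight 2, and thereby reaches $G(m,q)$ with all weights multiplied by 4.*

*Proof.* Contract the light vertices in pairs. Each of these edges has weight 1, which is minimum. Afterwards every edge has weight at least 2, so the heavy vertices can be contracted in pairs. Each resulting edge is the sum of four original edges. It has weight 8 if it joins two heavy pairs, and weight 4 otherwise. □

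The next lemma transfers examples from the total weight to the optimal value and removes their dependence on ties.

**Lemma 6.** *For every $k\ge2$, the ratio $R_k$ equals the infimum of $W_c/W$ over all graphs with $W>0$ and all runs. Every fixed tie-breaking rule has approximation ratio $R_k$.*

*Proof.* Since $W^*\le W$, the ratio $R_k$ is at least this infimum. Conversely, take any graph $G$ and any run on it. Replace each vertex $i$ by two vertices $i',i''$, and each edge $(i,j)$ with $i<j$ by an edge $(i',j'')$ of the same weight. The new graph is bipartite, so its optimal $k$-cut has weight $W$. The heuristic may first contract the zero-weight pairs $(i',i'')$, which recovers $G$, and then follow the given run. This proves the first statement.

For the second, take any run on an $n$-vertex graph, continued until one cluster remains. Let $j(u,v)$ be the step at which $u$ and $v$ first enter a common cluster. Add $\varepsilon n^{2j(u,v)}$ to $w_{uv}$ for every pair $u\ne v$, where $\varepsilon>0$.

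The pair of clusters selected at step $j$ gains less than $\varepsilon n^{2j+2}$, while every other current pair gains at least that much. The given run is thus the only possible run on the perturbed graph. As $\varepsilon\to0$, both its output weight and the optimal value tend to their original values. □

**Theorem 3.** *The approximation ratio of the edge contraction heuristic for MAX-CUT is $R_2=2/5$. Moreover, for every $n\ge2$, the minimum of $W_c/W$ over all $n$-vertex graphs with non-negative weights and $W>0$, and all runs, is*

$$\frac2{5-2\tau(n)}.$$

*Proof.* Choose $p=2^i$ with $2p\le n\le4p$. Repeated application of Lemma 5 reduces $G(4p,2p)$ to $G(2,1)$, with its single edge scaled to weight $W_c=4p^2$.

The initial total weight is $10p^2-3p$. Each of the first $p$ contractions removes weight 1, and each of the next $p$ removes weight 2. When $n$ vertices remain, the total weight is therefore

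$$\begin{cases}10p^2-7p+n,&3p\le n\le4p,\\10p^2-10p+2n,&2p\le n\le3p.\end{cases}$$

In both cases this equals $(5/2-\tau(n))W_c$. Take this intermediate graph as the input and follow the rest of the run. The first inequality of Theorem 1 then holds with equality. Since $\tau(n)\to0$, Lemma 6 gives $R_2=2/5$. □

**Theorem 4.** *For every $k\ge2$,*

$$1-\frac5{4k}\le R_k\le1-\frac5{4k}+\frac1{4k^3}.$$

*If $k$ is a multiple of 5, then $R_k=1-\frac5{4k}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, let $m$ and $q$ be the integers nearest to $6k/5$ and $2k/5$, respectively. If $k$ is a multiple of 5, both rounding errors vanish. Otherwise their absolute values are $1/5$ and $2/5$ in some order. In either case $m\ge k$ and $m+q\le(8k+3)/5\le2k$.

By Lemma 5, a run on $G(2^jm,2^jq)$ reaches $G(m,q)$ with its weights multiplied by $4^j$. Since $2(m-k)\le m-q$, the run can finish by contracting $m-k$ disjoint pairs of light vertices. This gives

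$$W_c=4^j\left(\binom m2+\binom q2-(m-k)\right),\qquad W=\binom{2^jm}2+\binom{2^jq}2.$$

Letting $j\to\infty$ and applying Lemma 6, we obtain

$$R_k\le1-\frac{3m+q-2k}{m^2+q^2}=1-\frac5{4k}+\frac{5(m-6k/5)^2+5(q-2k/5)^2}{4k(m^2+q^2)}. \tag{9}$$

The last numerator is 0 if $k$ is a multiple of 5, and 1 otherwise. Since $m^2+q^2\ge k^2$, both assertions follow. □

Table 1 compares these bounds with the one that follows from [5].

**Table 1** Bounds on the approximation ratio $R_k$, rounded to four decimals

| $k$ | Lower bound from [5] | New lower bound | Upper bound (9) |
|---|---|---|---|
| 2 | 0.3333 | 0.4000 | 0.4000 |
| 3 | 0.5000 | 0.5833 | 0.5882 |
| 4 | 0.6000 | 0.6875 | 0.6897 |
| 5 | 0.6667 | 0.7500 | 0.7500 |
| 10 | 0.8182 | 0.8750 | 0.8750 |

## 6 Conclusion

On graphs with non-negative weights, the edge contraction heuristic for MAX-CUT has approximation ratio exactly 2/5. This answers the tightness question raised in [5]. We also found the worst-case fraction of the total weight that it cuts, for each number of vertices.

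For maximum $k$-cut, the ratio is exactly $1-5/(4k)$ when $k$ is a multiple of 5. Theorem 4 also shows that, for every $k\ge2$, the ratio is strictly below the guarantee $1-1/k$ of the Sahni–Gonzalez algorithm. For $k\ge3$ not divisible by 5, we have determined $R_k$ only to within $1/(4k^3)$. Whether (9) is an equality for those values remains open.

## References and Notes

1. F. Barahona, M. Grötschel, M. Jünger, and G. Reinelt. An application of combinatorial optimization to statistical physics and circuit layout design. *Operations Research*, 36:493–513, 1988.
2. Y. Bian, A. Gronskiy, and J. M. Buhmann. Greedy MAXCUT algorithms and their information content. arXiv:1609.00810, 2016.
3. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.
4. R. Hassin and N. Leshenko. Greedy differencing edge-contraction heuristic for the Max-Cut problem. *Operations Research Letters*, 49:320–325, 2021.
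5. S. Kahruman, E. Kolotoglu, S. Butenko, and I. V. Hicks. On greedy construction heuristics for the MAX-CUT problem. *International Journal of Computational Science and Engineering*, 3(3):211–218, 2007.
6. R. M. Karp. Reducibility among combinatorial problems. In R. Miller and J. Thatcher, editors, *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
7. S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.
8. J. Wang, C. Wu, and F. Zuo. More on greedy construction heuristics for the MAX-CUT problem. arXiv:2312.10895, 2023.
9. C. Wu, J. Wang, and F. Zuo. Stabilizer approximation III: Maximum cut. arXiv:2303.17215, 2023.
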